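# On the Limit Shape of Flat Priors for Functions with Monotonicity and Curvature Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

One way to learn about an increasing concave function is to write it as a polynomial in transformed arguments and give the coefficients a flat prior. We determine what such a prior asserts when the number $N$ of terms is large. We work on a box of any dimension, with a smooth coordinatewise transformation and rectangular or simplicial sets of monomials. If the prior is flat given the range of the function, the normalized function converges to a single nonrandom limit and obeys a large deviation principle with speed $N$. The limit is the unique maximizer of an entropy that depends on the Hessian. No reweighting of size $e^{o(N)}$ prevents this collapse. We apply the result to logit choice from finitely many finite menus of positive bundles, with a compactly supported prior on the range. Unless the limit happens to fit the truth, posterior choice probabilities are consistent if and only if the sample size grows faster than $N$. For two goods, we also prove that the tight corners of the parameter space observed by McCausland have exponentially small probability.

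*Key words:* Bayesian methods; Flexible functional forms; Large deviations; Shape restrictions

## 1 Introduction

Utility and production functions are commonly required to be increasing and concave, and theory says little else about them. Gallant (1981) and Barnett and Jonas (1983) represent such functions by series with an adjustable number of terms. Terrell (1996) uses the prior to impose the restrictions over a region. The hope is that, with many terms and a diffuse prior, conclusions will come from theory and data rather than from the functional form.

McCausland (2006) examines this hope for polynomials in a transformation of the arguments. He elicits a distribution for one linear feature of the function and leaves the prior otherwise flat. The resulting priors give little probability to "tight corners", where one good matters much less than another. His simulations suggest that this probability falls as terms are added, and he proposes a reweighting to restore it. His observation raises a larger question: what does a flat prior on a very flexible form believe?

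In this paper, we answer the question for priors that are flat given the range of the function. Up to location and scale, such a prior comes to believe in one function. Every other shape has a neighborhood whose probability is exponentially small in the number of terms, and we identify the exponent (Result 2.1). Thus the most flexible model behaves like a model with a single scale parameter. We deduce that mild reweighting does not help, and we find how much data is needed to overcome the prior.

McCausland's examples use a second normalization, a weighted sum of increments along lines. For that prior we prove his conjecture about tight corners in his setting of two goods. We do not obtain a limit shape for it. We show instead that, with two or more goods, the range of the function diverges.

There are related results in simpler settings. Chang, Kemperman and Studden (1993) show that a uniformly random moment sequence on an interval concentrates at the arcsine law. Zhou et al. (2020) show that certain truncated normal priors move mass away from the boundary as the dimension grows. Baxendale and Wong (2022) find deterministic and random limits for soft and hard minima of random hyperplanes.

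The closest mathematical work concerns hives, which are discrete concave functions on a planar triangular lattice. Narayanan (2020) defines their entropy through a periodic model, and Narayanan and Sheffield (2024) prove a large deviation principle. The preprint *Strict convexity of hive surface tension* (2026) proves strict convexity and derives limit shapes for that model. We take the general plan of our large deviation argument from the first two papers, including averaging over translations, Vaaler's theorem and differentiation of the Hessian measure.

A hive satisfies finitely many inequalities, each involving four neighboring values, so conditioning on a thin boundary separates it into independent pieces. A polynomial cannot be changed locally, and it must satisfy a matrix inequality at every point of the box. Our work lies in dealing with these two facts, in every dimension, both in computing volumes and in proving that the limit is unique.

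Section 2 describes the priors and states the main result. In Section 3 we construct the entropy, and in Section 4 we prove the main result. Section 5 gives the consequences for inference. We conclude in Section 6. The appendix proves that the entropy is strictly concave.

## 2 Functional Forms and Flat Priors

### 2.1 A Parametric Functional Form

The domain is $\bar X=\prod_{i=1}^n[0,\bar x_i]$. A function is *regular* if it is continuous, non-decreasing and concave. It is *strictly regular* if it is $C^2$ on $\bar X$ with $\nabla u>0$ and $D^2u\prec0$.

Let $\phi(x)=(\phi_1(x_1),\dots,\phi_n(x_n))$, where $\phi_i$ is $C^\infty$ with $\phi_i'>0$ on $[0,\bar x_i]$. McCausland's shifted logarithm is an example. Let $G\subseteq(-1,1)^n$ be non-empty, open, convex and invariant under sign changes of coordinates. Define
$$I_k=\mathbb N_0^n\cap kG,\qquad V_k=\operatorname{span}\{[\phi(x)]^\iota:\iota\in I_k\}.$$
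The cube gives the rectangular constellations $\max_i\iota_i\le k-1$, and the set $\{\sum|z_i|<1\}$ gives the simplicial ones. With $\kappa=2^{-n}|G|$, the number of terms is
$$N=\dim V_k=\kappa k^n+O(k^{n-1}).$$
Let $\Lambda_k$ be the cone of regular elements of $V_k$. Every $C^2$ function is a $C^2$ limit of polynomials in $\phi$ (Evard and Jafari, 1994), so $\Lambda_k$ has interior for large $k$.

### 2.2 Flat Priors

Let $v$ be a linear functional that vanishes on constants and is positive on the rest of $\Lambda_k$. A prior on $\Lambda_k$ modulo constants is *flat given $v$* if $v(u)$ has some density $h$ and, independently, $u/v(u)$ is uniform on the slice $\{v=1\}$.

Our main case is the range, $v(u)=u(\bar x)-u(0)$. The normalized function then has the uniform distribution $\Pi_k$ on
$$\Sigma_k=\{u\in\Lambda_k:u(0)=0,\ u(\bar x)=1\}.$$
Let $X_+=\prod(0,\bar x_i]$. Let $\mathcal U$ be the set of concave non-decreasing functions $u:X_+\to[0,1]$ with $u(\bar x)=1$, with a metric for locally uniform convergence. Slopes in direction $i$ are at most $1/x_i$, so $\mathcal U$ is compact. We regard $\Pi_k$ as a distribution on $\mathcal U$.

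### 2.3 Entropy

Define angular coordinates $\theta\in[0,\pi]^n$ by $x_i=\psi_i(\theta_i)$, where $\phi_i(\psi_i(\theta_i))=a_i-b_i\cos\theta_i$ and $\psi_i$ increases from $0$ to $\bar x_i$. Then $V_k$ is spanned by the products $\prod_i\cos(\iota_i\theta_i)$, $\iota\in I_k$. The ratio $\psi_i'/\sin\theta_i$ lies between positive constants. With $J=\operatorname{diag}(\psi_i')$, put
$$\mathcal Hu=-J(D_x^2u)J=-D_\theta^2u+\operatorname{diag}\Big(\psi_i''\frac{\partial u}{\partial x_i}\Big).\tag{1}$$
For a general concave $u$, we use the almost everywhere defined Hessian of Alexandrov's theorem. It is the density of the absolutely continuous part of the distributional Hessian (Evans and Gariepy, 1992, Section 6.4).

For odd $\ell$, let $\mathcal T_\ell$ be the space of real trigonometric polynomials on $\mathbb R^n$ with period $\ell$ in each variable and frequencies in $\pi G$. It carries the inner product of $L^2([0,\ell]^n)$, and its dimension is $\kappa\ell^n+O(\ell^{n-1})$. For a positive definite matrix $A$, let
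$$K_\ell(A)=\{\eta\in\mathcal T_\ell:\eta\text{ has mean zero},\ A+D^2\eta\succeq0\text{ everywhere}\},$$
$$s_\ell(A)=\frac{\log\operatorname{vol}K_\ell(A)}{\kappa\ell^n},\qquad s(A)=\lim_{\ell\to\infty}s_\ell(A).$$
We show in Section 3 that the limit exists, and we set $s(A)=-\infty$ for singular $A\succeq0$. The *local entropy* $s(A)$ measures how many ripples a function with curvature $A$ can carry while remaining concave. The *entropy* of $u$ is
$$S(u)=\pi^{-n}\int_{[0,\pi]^n}s(\mathcal Hu(\theta))\,d\theta .$$

### 2.4 The Main Result

**Result 2.1 (Limit shape)** *Let $n\ge1$, and let $\bar X$, $\phi$ and $G$ be as in Section 2.1. The entropy $S$ is upper semicontinuous on $\mathcal U$ and has exactly one maximizer $u_\infty$. The maximum is finite, and $D^2u_\infty\prec0$ almost everywhere. For every open $O\subseteq\mathcal U$ and closed $F\subseteq\mathcal U$,*
$$\liminf_{k\to\infty}\frac{\log\Pi_k(O)}N\ge\sup_OS-S(u_\infty),\qquad\limsup_{k\to\infty}\frac{\log\Pi_k(F)}N\le\sup_FS-S(u_\infty).$$
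*In particular, for each neighborhood of $u_\infty$ there is a $c>0$ such that its complement has probability at most $e^{-cN}$ for large $k$.*

## 3 Local Entropy

Throughout, $c$ and $C$ are positive constants that do not depend on $k$, $\ell$ or $R$. Volumes are taken in the relevant subspace. For compact sets $K,\mathcal D$ and a subspace $E$ with orthogonal projection $P_E$, Fubini's theorem gives
$$\operatorname{vol}K\le\operatorname{vol}(P_EK)\,\max_a\operatorname{vol}\big(K\cap(a+E^\perp)\big),\tag{2}$$
$$\operatorname{vol}(K+\mathcal D)\ge\operatorname{vol}(P_EK)\,\operatorname{vol}(\mathcal D\cap E^\perp).\tag{3}$$
An $r$-dimensional ball of radius $t$ has volume between $(t/\sqrt r)^r$ and $(5t/\sqrt r)^r$.

Fix a Schwartz probability density $\rho$, even in each coordinate, whose Fourier transform is supported in $(-1/2,1/2)^n$. Write $\rho_\gamma(y)=\gamma^n\rho(\gamma y)$.

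### 3.1 Periodic Perturbations

Let $E_\ell\subseteq\mathcal T_\ell$ be the subspace with frequencies $\xi\in(1-\ell^{-1/4})\pi G$ satisfying $|\xi|_\infty\ge\ell^{-1/4}$. Its codimension is $O(\ell^{n-1/4})$. For a continuous periodic matrix field $H$, define $K_\ell(H)$ by the constraint $H+D^2\eta\succeq0$.

**Claim 3.1** *Uniformly over bounded sets of positive definite $A$:*

*(a) If $\eta\in K_\ell(A)$ has no frequency with $|\xi|_\infty<\gamma$, then $|\eta|\le C\gamma^{-2}$ and $|\nabla\eta|\le C\gamma^{-1}$.*

*(b) $\log\operatorname{vol}(K_\ell(A)\cap E_\ell)\ge\log\operatorname{vol}K_\ell(A)-C\ell^{n-1/4}\log\ell$.*

*(c) If the mean of $H$ is $\prec A$, then $\operatorname{vol}K_\ell(H)\le\operatorname{vol}K_\ell(A)$.*

**Proof.** (a) We have $\eta(\frac{a+b}2)\le\frac12\eta(a)+\frac12\eta(b)+C|a-b|^2$. If $Z$ has density $\rho_\gamma$, then $\eta(y\pm Z)$ and $\eta(y+Z/2)$ have mean zero. Taking expectations with $(a,b)=(y+Z,y-Z)$, and then with $(a,b)=(y,y+Z)$, bounds $\eta(y)$ above and below. The gradient bound follows from $\eta(y+z)\ge\eta(y)+\nabla\eta(y)\cdot z-C|z|^2$ with $|z|=1/\gamma$.

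(b) By the Brunn–Minkowski inequality, the volume of $K_\ell(A)\cap(a+E_\ell)$ is log-concave in $a$. It is unchanged when the argument of the function $a$ is translated, and these translates average to zero. So the section through zero is largest. Part (a) with $\gamma=2\pi/\ell$ puts $K_\ell(A)$ in a ball of radius $C\ell^{2+n/2}$. Now apply (2).

(c) Some finite average of translates of $H$ is $\preceq A$ everywhere. The corresponding Minkowski average of congruent copies of $K_\ell(H)$ lies in $K_\ell(A)$. Apply Brunn–Minkowski. $\square$

### 3.2 Assembling Blocks

Let $\Omega=[0,R]^n$ for an integer $R$. Let $\mathcal F_R$ be either $\mathcal T_R$, with $R$ odd, or the span of the products $\prod_i\cos(\pi\iota_iy_i/R)$, $\iota\in I_R$. We use the inner product of $L^2(\Omega)$.

In either case, $\mathcal F_R$ consists of the trigonometric polynomials with frequencies in $\pi G$ that are invariant under a group $\Gamma$ with fundamental domain $\Omega$. The group is generated by translations in the first case and by reflections in the faces of $\Omega$ in the second.

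**Claim 3.2** *Let $A(\cdot)$ be a continuous positive definite field on $[0,1]^n$, and let $\epsilon>0$. For every sufficiently large odd $\ell$, the set*
$$\mathcal G_R=\{\eta\in\mathcal F_R:\ A(y/R)+\epsilon I+D^2\eta(y)\succeq0\text{ and }|\eta|+|\nabla\eta|\le\ell\text{ on }\Omega\}$$
*satisfies*
$$\liminf_{R\to\infty}\frac{\log\operatorname{vol}\mathcal G_R}{\kappa R^n}\ge\int_{[0,1]^n}s_\ell(A(z))\,dz-\epsilon .$$

**Proof.** Take the cubes $Q_i$ of the grid of side $\ell$ that lie in $\Omega$ at distance at least $\sqrt R$ from its boundary. Let $A_i$ be the value of $A(y/R)$ at the center of $Q_i$. Put $\delta=\ell^{-1/2}$ and $\chi_i=\rho_\delta*1_{Q_i}$. On $E=\bigoplus_iE_\ell$ define
$$K=\prod_i\big(K_\ell(A_i)\cap E_\ell\big),\qquad\Phi\eta=\sum_{g\in\Gamma}\sum_i(\chi_i\eta_i)\circ g .$$
For large $\ell$, each $\chi_i\eta_i$ has spectrum in $\pi G$, so $\Phi$ maps $E$ into $\mathcal F_R$. Let $\mathcal D=\{\eta\in\mathcal F_R:\sup|\eta|\le1/\ell\}$.

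*The set $\Phi K+\mathcal D$ lies in $\mathcal G_R$.* The weights $\chi_i\circ g$ are non-negative and sum to at most one. The absolute values of their derivatives of order $j\le2$ sum to at most $C\delta^j$. For $y\in\Omega$, the cubes $g^{-1}Q_i$ at distance at least $\sqrt R$ from $y$ have total weight $o(1)$ as $R\to\infty$. The others have $g=\mathrm{id}$ and $A_i=A(y/R)+o(1)$. By Claim 3.1(a) with $\gamma=\ell^{-1/4}$, every $\eta\in K$ therefore satisfies
$$D^2(\Phi\eta)(y)\succeq-A(y/R)-(C\ell^{-1/4}+o(1))I,\qquad|\Phi\eta|+|\nabla\Phi\eta|\le C\ell^{1/2}.$$
Bernstein's inequality, $\sup|\partial_i\eta|\le\pi\sup|\eta|$, shows that $\mathcal D$ contributes $O(1/\ell)$ to these bounds.

*The map $\Phi$ is nearly an isometry.* Compare it with the isometry $\Phi_0\eta=\sum_i1_{Q_i}\eta_i$ from $E$ into $L^2(\Omega)$. Let $r_i=\chi_i-1_{Q_i}$. Then $\sum_g|r_i\circ g|\le2$ and $\int|r_i|\le C\ell^{n-1}/\delta$. The squares of an orthonormal basis of $E_\ell$ sum to $\ell^{-n}\dim E_\ell\le1$ at every point. By Cauchy–Schwarz, the Hilbert–Schmidt norm satisfies
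$$\|\Phi-\Phi_0\|_{HS}^2\le2\sum_i\int|r_i|\le C\ell^{-1/2}R^n .$$
Let $E'$ be spanned by the right singular vectors of $\Phi$ with singular value at least $1-\ell^{-1/8}$. The last display shows that $E'$ has codimension at most $C\ell^{-1/4}R^n$ in $E$. Counting dimensions, $\Phi E'$ has codimension at most $C\ell^{-1/4}R^n$ in $\mathcal F_R$.

*Sections of $\mathcal D$ are large.* Sample on the midpoint grid of spacing $1/(4n)$ in $\Omega$ and multiply the values by $(4n)^{-n/2}$. This embeds $\mathcal F_R$ isometrically in a coordinate space. By Bernstein's inequality, $\sup|\eta|$ is at most twice the maximum on the grid. Vaaler (1979) shows that every central section of a unit cube has volume at least one. Hence every $d$-dimensional central section of $\mathcal D$ has volume at least $(c/\ell)^d$.

Since $K$ lies in a ball of radius $C\ell^{1/2}R^{n/2}$, inequality (2) gives
$$\log\operatorname{vol}(P_{E'}K)\ge\log\operatorname{vol}K-CR^n\ell^{-1/4}\log\ell .$$
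The projection of $\Phi K$ onto $\Phi E'$ is $\Phi P_{E'}K$. So (3) and Claim 3.1(b) give
$$\log\operatorname{vol}\mathcal G_R\ge\kappa\ell^n\sum_is_\ell(A_i)-C\ell^{-1/8}R^n .$$
By Brunn–Minkowski, $s_\ell$ is concave and hence continuous. Divide by $\kappa R^n$ and pass to the limit in the Riemann sum. $\square$

### 3.3 Existence and Growth

**Result 3.1** *The limit $s$ exists, locally uniformly on the positive definite matrices. It is concave and non-decreasing, and*
$$s(tA)=s(A)+\log t,\qquad|s(A)-\log\lambda_{\min}(A)|\le C,$$
*where $C$ depends only on $G$. In particular, $s$ is continuous from the positive semidefinite matrices to $[-\infty,\infty)$.*

**Proof.** Let $\eta$ be uniform on $K_\ell(A)$. Its law is translation invariant. For a unit vector $e$, the variable $e^\top Ae+\partial_e^2\eta(y)$ is non-negative and log-concave, with mean $e^\top Ae$. The variance of such a variable is at most its squared mean (Karlin, Proschan and Barlow, 1961). Thus
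$$\mathbb E\,(\partial_e^2\eta(y))^2\le(e^\top Ae)^2.\tag{4}$$
Take $e$ to be an eigenvector for $\lambda=\lambda_{\min}(A)$, and put $w(\xi)=(e\cdot\xi)^4/\lambda^2+\sum_i\xi_i^4/A_{ii}^2$. Let $\sigma_j^2$ be the second moments of the orthonormal sine and cosine coefficients of $\eta$, with frequencies $\xi_j$. By (4) and Parseval's identity, $\sum_jw(\xi_j)\sigma_j^2\le(n+1)\ell^n$. Independent normal variables maximize entropy for given second moments, so
$$\log\operatorname{vol}K_\ell(A)\le C\ell^n+\tfrac12\sum_j\log\sigma_j^2\le C\ell^n-\tfrac12\sum_j\log w(\xi_j).$$
The function $\log w$ is continuous except for a logarithmic singularity at zero, so its Riemann sums converge. The average of $\log|e\cdot\xi|$ over $\pi G$ is bounded uniformly in $e$. Therefore $\limsup s_\ell(A)\le\log\lambda+C$.

Each $s_\ell$ is concave and non-decreasing, and $s_\ell(tA)=s_\ell(A)+(1+o(1))\log t$. Claim 3.2 with $\mathcal F_R=\mathcal T_R$ and constant $A$ gives, for all large $\ell$,
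$$\liminf_Rs_R(A)+\log(1+\epsilon/\lambda)\ge\liminf_Rs_R(A+\epsilon I)\ge s_\ell(A)-\epsilon .$$
So the limit exists and is finite. Concavity makes the convergence locally uniform. Finally, $s(A)\ge s(\lambda I)=s(I)+\log\lambda$. $\square$

We prove in the appendix that $s$ is strictly concave (Result A.1).

## 4 The Limit Shape

We identify $u\in V_k$ with the function $(k/\pi)^2u$ of the variable $y=k\theta/\pi$. This identifies $V_k$ with the cosine space $\mathcal F_k$ and fixes its volume element. The $y$-Hessian of the rescaled function is $D_\theta^2u$.

### 4.1 A Lower Bound

The matrix $J$ is singular on the boundary, so perturbations must be damped there. Let $\omega$ be a polynomial in the $\cos\theta_i$ that is divisible by $\prod_i\sin^4\theta_i$. For any polynomial $w$ in $\phi$, the product rule and (1) give the pointwise bounds
$$|\nabla_x(\omega w)|+\big|D_x^2(\omega w)-\omega J^{-1}(D_\theta^2w)J^{-1}\big|\le C_\omega(|w|+|\nabla_\theta w|),\qquad|\omega J^{-2}|\le C_\omega .\tag{5}$$

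**Claim 4.1** *If $f$ is strictly regular and $\epsilon>0$, then*
$$\liminf_kN^{-1}\log\operatorname{vol}\{u\in\Lambda_k:\sup_{\bar X}|u-f|\le\epsilon\}\ge S(f).$$

**Proof.** By Result 3.1, $S$ is finite at $f$ and continuous there in the $C^2$ norm. So we may assume that $f$ is a polynomial in $\phi$.

Let $\omega=\prod_i(1-\cos^{2r}\theta_i)^2$, with $r$ so large that the average of $\log\omega$ exceeds $-\epsilon$. There is an integer $C_r$ such that $\omega V_R\subseteq V_k$ for $R=k-C_r$. Apply Claim 3.2 to the cosine space, with field $(1-\epsilon)\mathcal Hf+\epsilon'I$, tolerance $\epsilon'\le\epsilon$ and a large fixed $\ell$. We obtain a set of $w\in V_R$ whose log volume is at least $N(S(f)+\log(1-\epsilon)-3\epsilon)$ for large $k$, and on which
$$D_\theta^2w\succeq-(1-\epsilon)\mathcal Hf-2\epsilon'I,\qquad|w|+|\nabla_\theta w|=O(1/k).$$
Put $u=f-\omega w$. By (5) and $0\le\omega\le1$, we have $u\to f$ in $C^1(\bar X)$ and
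$$-D_x^2u\succeq-\epsilon D_x^2f-(2\epsilon'C_\omega+O(1/k))I .$$
For small $\epsilon'$, these functions are strictly regular with a margin independent of $k$.

To bound the Jacobian of $w\mapsto\omega w$, use the uniform probability measure on $[0,\pi]^n$. Choose an orthonormal basis $w_j$ of $V_R$ such that the $\omega w_j$ are orthogonal. The sum $\sum_jw_j^2$ does not depend on the basis and is at most $2^nN$. By Jensen's inequality, the log Jacobian satisfies
$$\tfrac12\sum_j\log\int\omega^2w_j^2\ge\int(\log\omega)\sum_jw_j^2\ge-2^n\epsilon N .$$
Passing from the norm of $V_R$ to that of $V_k$ only increases volumes.

Finally, add a ball of radius $k^{-3}$ in the orthogonal complement of $\omega V_R$ in $V_k$. By Markov's inequality for derivatives of polynomials, its elements tend to zero in $C^2(\bar X)$. Its dimension is $O(k^{n-1})$, so its log volume is $o(N)$. The quantity in the claim is monotone in $\epsilon$, so we may let $\epsilon\to0$. $\square$

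### 4.2 An Upper Bound

Let $\sigma(\theta)=\prod_i\sin\theta_i$. Then $\sigma\,d\theta\le C\,dx$ and $\psi_i'^2\le Cx_i$. Integrating $-x_i\,\partial_i^2u$ by parts shows that every $u\in\Lambda_k$ with $|u|\le3$ satisfies
$$\int\sigma\operatorname{tr}\mathcal Hu\,d\theta\le C.\tag{6}$$
For $f\in\mathcal U$, the same bound holds for the matrix measure $\mu$ obtained by reading $\mathcal Hf$ as a distribution on $(0,\pi)^n$. In particular, $S(f)$ is well defined and less than $+\infty$.

**Claim 4.2** *Let $f\in\mathcal U$. Let $W_k\subseteq\Lambda_k$ be compact sets of functions bounded by $3$, with $\sup_{u\in W_k}|u-f|\to0$ locally uniformly on $X_+$. Then $\limsup_kN^{-1}\log\operatorname{vol}W_k\le S(f)$.*

**Proof.** Fix an integer $m$ and $\epsilon>0$. Let $\ell$ be the largest odd integer not exceeding $k/m$, and divide $[0,m\ell]^n$ into $m^n$ cubes $Q$ of side $\ell$. Let $\chi_Q$ be the rescaling to $Q$ of
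$$\chi(t)=\exp\Big(-\epsilon\sum_i(t_i(1-t_i))^{-1/2}\Big),\qquad t\in(0,1)^n .$$
Extended by zero, $\chi$ is smooth.

*A cutting map.* Let $\hat V\supseteq V_k$ and $\hat{\mathcal T}\supseteq\mathcal T_\ell$ be the spaces obtained by replacing $G$ with $(-1,1)^n$. Evaluation at the nodes $(\mathbb Z+\frac12)^n$ maps them isometrically onto $\mathbb R^{k^n}$ and $\mathbb R^{\ell^n}$. For $w\in\hat V$, let $\Psi w$ list the interpolants in $\hat{\mathcal T}$ of the functions $\chi_Qw$ at the nodes of $Q$, followed by the values of $w$ at the $O(k^{n-1})$ remaining nodes. In node coordinates $\Psi$ is diagonal, and
$$\|\Psi\|\le1,\qquad\log|\det\Psi|\ge-n\pi\epsilon k^n .$$
The second bound holds because the midpoint rule underestimates the integral of the convex function $-\log\chi$.

*Removing the highest frequencies.* The space $V'=V_{k-\lceil\sqrt k\rceil}$ has codimension $O(k^{n-1/2})$ in $V_k$. By (2), there is a $u^0\in W_k$ such that $Z=(u^0-W_k)\cap V'$ satisfies $\operatorname{vol}W_k\le e^{o(N)}\operatorname{vol}Z$. Let $\mathcal D$ be the ball of radius $1/k$ in the orthogonal complement of $V'$ in $\hat V$. Then
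$$\operatorname{vol}\Psi(Z+\mathcal D)=|\det\Psi|\,\operatorname{vol}Z\,\operatorname{vol}\mathcal D .$$

Take $w=u^0-u\in Z$. Its frequencies are at distance at least $ck^{-1/2}$ from the complement of $\pi G$. The Fourier transform of $\chi$ decays faster than any power, and $\ell k^{-1/2}\ge c\sqrt k$. So for every $p$, the periodic extension of $\chi_Qw$ is within $O(k^{-p})$ of an element of $\mathcal T_\ell$, in the $C^2$ norm. By (1) and $\mathcal Hu\succeq0$,
$$D_\theta^2(\chi_Qw)\succeq-\chi_Q\mathcal Hu^0-r_QI,$$
where
$$r_Q=C\big(\chi_Q+|\nabla_\theta\chi_Q|+|D_\theta^2\chi_Q|\big)\max_{u\in W_k}\big(|u-u^0|+|\nabla_x(u-u^0)|\big).$$
The first bracket is at most $C\min_ix_i$, and the maximum is at most $C/\min_ix_i$. Gradients of convergent concave functions converge wherever the limit is differentiable, so $r_Q\to0$ almost everywhere. Hence the mean of $r_Q$ over $Q$ tends to zero.

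*The volume of the image.* Split a point of $\Psi(Z+\mathcal D)$ into three orthogonal parts.

1. For each $Q$, its mean-zero component in $\mathcal T_\ell$ lies in $K_\ell(H_Q)$, where $H_Q=\chi_Q\mathcal Hu^0+(r_Q+C/k)I$. Here we use $\sup|D^2\eta|\le C\|\eta\|_2$ on $\mathcal T_\ell$.
2. Its components in the spaces $\hat{\mathcal T}\ominus\mathcal T_\ell$ lie jointly in a ball of radius $1/k+O(k^{-p})$. The dimension of this ball differs from that of $\mathcal D$ by $O(k^{n-1/2})$, so its volume is $e^{o(N)}\operatorname{vol}\mathcal D$.
3. The remaining $O(k^{n-1})$ coordinates are bounded by a power of $k$.

It follows that
$$\log\operatorname{vol}W_k\le\sum_Q\log\operatorname{vol}K_\ell(H_Q)+n\pi\epsilon k^n+o(N).$$

*Passing to the limit.* In angular coordinates, the cubes converge to the partition of $[0,\pi]^n$ into cubes of side $\pi/m$. We keep the notation $Q$ and $\chi_Q$ for the limits. The measures $\mathcal Hu^0\,d\theta$ converge vaguely to $\mu$. The functions $\chi_Q/\sigma$ converge uniformly, and their limits are continuous and vanish on the boundary. By (6), the mean of $H_Q$ therefore tends to
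$$A_Q=|Q|^{-1}\int\chi_Q\,d\mu .$$
Claim 3.1(c) and Result 3.1 now give
$$\limsup_kN^{-1}\log\operatorname{vol}W_k\le m^{-n}\sum_Qs(A_Q)+n\pi\epsilon/\kappa .$$

Let $m\to\infty$, and let $Q$ be the cube containing $\theta$. For almost every $\theta$ we have $A_Q\preceq\mu(Q)/|Q|\to\mathcal Hf(\theta)$, so $\limsup s(A_Q)\le s(\mathcal Hf(\theta))$.

If $\theta_Q$ is the center of $Q$, concavity of the sine gives $\chi_Q\le C_\epsilon\sigma/\sigma(\theta_Q)$, with $C_\epsilon$ independent of $m$. Thus
$$s(A_Q)\le C_\epsilon+\log_+\Big(|Q|^{-1}\int_Q\sigma\,d\operatorname{tr}\mu\Big)-\log\sigma(\theta_Q).$$
By (6) and $(\log_+z)^2\le z$, the right side is bounded in $L^2(d\theta)$ uniformly in $m$. It is therefore uniformly integrable, and Fatou's lemma gives $\limsup_mm^{-n}\sum_Qs(A_Q)\le S(f)$. Finally let $\epsilon\to0$. $\square$

### 4.3 Proof of Result 2.1

*From volumes to probabilities.* For Borel $\mathcal A\subseteq\Sigma_k$ and $0<\delta<1$, the set $\{a+ru:u\in\mathcal A,\ |a|\le\delta,\ |r-1|\le\delta\}$ has volume
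$$c_k\,\Pi_k(\mathcal A)\cdot2\delta\int_{1-\delta}^{1+\delta}r^{N-2}\,dr,$$
where $c_k$ depends only on $k$. Let $B(f,\epsilon)$ be a closed ball in $\mathcal U$. Apply Claim 4.2 with $\delta=1/N$ and balls whose radii tend to zero arbitrarily slowly. For every $f\in\mathcal U$, this gives
$$\lim_{\epsilon\to0}\limsup_kN^{-1}\log\big(c_k\Pi_k(B(f,\epsilon))\big)\le S(f).\tag{7}$$
If $f$ is strictly regular with $f(0)=0$ and $f(\bar x)=1$, then Claim 4.1, with $\delta$ arbitrarily small, gives for every $\epsilon>0$
$$\liminf_kN^{-1}\log\big(c_k\Pi_k(\sup_{\bar X}|u-f|\le\epsilon)\big)\ge S(f).\tag{8}$$

*Approximation.* Let $f\in\mathcal U$. Compose $f$ with the contraction of ratio $1-1/j$ toward the center of the box, and mollify on a sufficiently small scale. This gives smooth regular functions $f_j\to f$ with $D^2f_j\to D^2f$ in measure. Add a constant so that $f_j(\bar x)=1$, and then subtract $f_j(0)(1-x_1/\bar x_1)^j$. Regularity and both convergences are preserved, and now $f_j(0)=0$.

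Fix a strictly regular $g$ with $g(0)=0$ and $g(\bar x)=1$. Fatou's lemma, with the integrable lower bound $s(t\mathcal Hg)$, gives
$$\liminf_jS((1-t)f_j+tg)\ge S(f)+\log(1-t).$$
Applying (8) to these functions and letting $t\to0$ gives the lower bound matching (7), with $\liminf$ in place of $\limsup$, for every $f\in\mathcal U$.

These matching local bounds show that $S$ is upper semicontinuous. Covering closed sets by finitely many balls shows that $N^{-1}\log c_k\to\max S$, which is finite, and gives the two inequalities of the result.

*Uniqueness.* Let $f_1$ and $f_2$ be maximizers. Their entropies are finite, so their Hessians are negative definite almost everywhere. Result A.1, applied to $(f_1+f_2)/2$, shows that the Hessians agree almost everywhere.

The two functions might still differ by kinks or by a linear term. To exclude this, consider their soft minimum
$$f_3=-\log\frac{e^{-f_1}+e^{-f_2}}2\in\mathcal U .$$
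With $\alpha=e^{-f_1}/(e^{-f_1}+e^{-f_2})$, we have almost everywhere
$$-D^2f_3=-D^2f_1+\alpha(1-\alpha)\,\nabla(f_1-f_2)\nabla(f_1-f_2)^\top .$$
Since $s$ is non-decreasing, $f_3$ is also a maximizer. Its Hessian must then agree with that of $f_1$, so $\nabla f_1=\nabla f_2$ almost everywhere. Both functions are locally Lipschitz and equal one at $\bar x$, so $f_1=f_2$. $\square$

### 4.4 An Example

For $n=1$ we have $s(A)=s(1)+\log A$. Let $\nu$ be the density of $\psi(\theta)$ for uniform $\theta$. Up to a constant, $S(u)=\int\log(-xu''/\nu)\,\nu\,dx$, and every $u\in\mathcal U$ satisfies $\int-xu''\,dx\le1$. By Jensen's inequality, the maximum is attained when $-xu''=\nu$. Thus
$$u_\infty(x)=\frac1\pi\int_0^\pi\min\Big(1,\frac x{\psi(\theta)}\Big)\,d\theta .$$
For ordinary polynomials on $[0,1]$, the graph is the scaled cycloid $x=(1-\cos\theta)/2$, $u=(\theta+\sin\theta)/\pi$. The formula shows that $\phi$, which is usually chosen for computational convenience, determines the limiting belief.

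## 5 Consequences for Inference

### 5.1 Modified Priors

**Result 5.1** *Let $Q_k$ be distributions on $\Sigma_k$ with Kullback–Leibler divergence $\mathrm{KL}(Q_k\|\Pi_k)=o(N)$. Then $Q_k$ converges to the point mass at $u_\infty$.*

**Proof.** For a closed set $F$ not containing $u_\infty$, combine Result 2.1 with the inequality $Q_k(F)\log(1/\Pi_k(F))\le\mathrm{KL}(Q_k\|\Pi_k)+\log2$. $\square$

So a prior that stays diffuse must depart from flatness by factors exponential in the number of terms.

### 5.2 Posterior Distributions

We use the random choice model of McCausland's application. Fix finitely many finite menus in $X_+$, each offered $T=T_k$ times. Choices are independent, and bundle $x$ is chosen from its menu with probability proportional to $\exp(a\,u(x))$. The range $a$ has a fixed prior density $h$ and, independently, $u$ has prior $\Pi_k$.

**Result 5.2** *Let $k\to\infty$.*

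*(a) If $T=o(N)$, the posterior of $u$ converges to the point mass at $u_\infty$, uniformly over all possible data.*

*(b) Suppose that $T\to\infty$, that $h$ has compact support $\mathcal C\subset(0,\infty)$, and that the data are generated by some $(a_0,u_0)\in\mathcal C\times\mathcal U$. Suppose that no pair $(a,u_\infty)$ with $a\in\mathcal C$ gives the true choice probabilities. Then the posterior of the choice probabilities is consistent if and only if $T/N\to\infty$.*

**Proof.** (a) The likelihood is at most one. On a bounded set of values of $a$ with prior probability at least $1/2$, it is at least $e^{-CT}$. So posterior probabilities are at most $2e^{CT}$ times prior probabilities. Apply Result 2.1.

(b) Let $L(a,u)$ be the sum over menus of the Kullback–Leibler divergences from the true choice distribution to that of $(a,u)$. It is continuous on the compact set $\mathcal C\times\mathcal U$. The log likelihood ratio is $-T(L+o_P(1))$, uniformly on this set.

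Suppose $T/N\to\infty$. Since $S$ is finite on a dense set, the open set $\{L<\epsilon\}$ has prior probability at least $e^{-CN}=e^{-o(T)}$. Hence the posterior probability of $\{L\ge2\epsilon\}$ tends to zero.

Otherwise $T/N\to\tau<\infty$ along a subsequence. By Result 2.1 and a finite covering, the posterior concentrates near the compact set of maximizers of $S(u)-\tau L(a,u)$. Suppose that a maximizer $(a,u)$ has $L=0$. Then $u\ne u_\infty$. Replacing $u$ by $(1-t)u+tu_\infty$ raises $S$ by at least $t(S(u_\infty)-S(u))$ and raises $L$ by only $O(t^2)$. This is a contradiction for small $t$. So $L$ is bounded away from zero on the maximizers, and a neighborhood of the true choice probabilities has posterior probability tending to zero. $\square$

### 5.3 Tight Corners

Fix an interior point $x^*$. Let $\Delta u_i$ be the increase of $u$ across $\bar X$ along the line through $x^*$ parallel to axis $i$. McCausland's examples use priors that are flat given
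$$v_\Delta(u)=\sum_i\Delta u_i/\beta_i,\qquad\beta_i>0 .$$
If $u\in\Lambda_k$ and $v_\Delta(u)=0$, then $\nabla u(x^*)=0$ and $u$ is maximal on the convex hull of the $n$ segments. So $u$ is constant, and $v_\Delta$ is admissible in the sense of Section 2.2.

**Result 5.3** *(a) Let $n=2$, and let the prior be flat given $v$, where $v$ is the range or $v_\Delta$. There is a $c>0$ such that $\Pr[\Delta u_i\le c\,v(u)]\le e^{-cN}$ for $i=1,2$ and all large $k$.*

*(b) Let $n\ge2$, and let the prior be flat given $v_\Delta$. For every $M>0$,*
$$N^{-1}\log\Pr[u(\bar x)-u(0)\le M\,v_\Delta(u)]\to-\infty .$$

**Proof.** (a) Take $i=1$ and work modulo constants. For $t\in[0,1]$, let $P_t$ have density proportional to $\exp(-Nv_t(u))$ on $\Lambda_k$, where $v_t(u)=v(u)+t\Delta u_1$. Under $P_t$, the variable $Nv_t$ is gamma with shape $N-1$, so $\mathbb E_tv\le1$. Under $P_0$, the ratio $u/v(u)$ is uniform on the slice and independent of $v(u)$.

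Put $m(z)=\mathbb E_t[-\partial_1^2u(z)]>0$. Fix an interior rectangle $Z=[a,a']\times[x_2^*,x_2^*+r]$ with $a>x_1^*$. We first show that
$$\int_Z\frac{dz}{m(z)}\le C.\tag{9}$$

Choose a real Schwartz function $b$ with spectrum in $G/2$ and $\partial_1^2b(0)<0$. For $z\in Z$ with angular coordinates $\theta_z$, define
$$b_z=k^{-2}\sin^4\theta_1\sin^4\theta_2\sum_\gamma b\big(k(\gamma\theta-\theta_z)\big),$$
where $\gamma$ ranges over the group generated by reflections in the sides of $[0,\pi]^2$. For large $k$ we have $b_z\in V_k$. By (5), $-\partial_1^2b_z(z)\ge c$, and $N\int_Z(|\nabla_xb_z|+|D_x^2b_z|)\,dz\le C$ everywhere on $\bar X$.

Hence, for a large fixed multiple $g$ of a strictly regular polynomial, the vector field
$$Y(u)=g+N\int_Z\Big(1-\exp\frac{\partial_1^2u(z)}{m(z)}\Big)\,b_z\,dz$$
maps $\Lambda_k$ into $\Lambda_k$. Its outward flux through the boundary of the cone is therefore non-positive. The divergence theorem gives
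$$\mathbb E_t\operatorname{div}Y\le N\,\mathbb E_tv_t(Y)\le CN .$$
On the other hand, $\operatorname{div}Y\ge cN\int_Z\exp(\partial_1^2u(z)/m(z))\,m(z)^{-1}dz$. By Jensen's inequality the exponential has mean at least $\exp(-1)$. This proves (9).

Monotonicity and concavity give $\partial_iu(x^*)\le\Delta u_i/x_i^*\le Cv(u)$, and
$$\int_a^{a'}-\partial_1^2u(z)\,dz_1\le\frac{u(a,z_2)-u(x^*)}{a-x_1^*}\le C\big(\Delta u_1+(z_2-x_2^*)\,v(u)\big).$$
Take expectations and apply Cauchy–Schwarz in $z_1$. Then (9) yields
$$\int_0^r\frac{dq}{\mathbb E_t\Delta u_1+q}\le C .$$
Thus $\mathbb E_t\Delta u_1\ge c_0>0$, uniformly in $t$ and large $k$.

The derivative of $\log\mathbb E_0\exp(-tN\Delta u_1)$ in $t$ is $-N\mathbb E_t\Delta u_1$. So $\mathbb E_0\exp(-N\Delta u_1)\le e^{-c_0N}$, and $P_0(\Delta u_1\le c_0/2)\le e^{-c_0N/2}$. Since $P_0(v\le2)\ge1/2$, independence gives $P_0(\Delta u_1\le c_0v/4)\le2e^{-c_0N/2}$.

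(b) Normalized to lie in $\Sigma_k$, the function has density proportional to $v_\Delta^{-(N-1)}$ with respect to $\Pi_k$. The probability in question is thus at most $M^{N-1}/Z_k$, where $Z_k=\int v_\Delta^{-(N-1)}d\Pi_k$. It suffices to show that $N^{-1}\log Z_k\to\infty$.

For large $q$, the regular $C^2$ function
$$g_0(x)=1-8\Big(\sum_ie^{-qx_i}-n+\tfrac12\Big)_+^3$$
has $g_0(0)=0$, $g_0(\bar x)=1$ and $v_\Delta(g_0)=0$. Its Hessian is negative definite near the origin. Let $f_t=(1-t)g_0+tg$ for $0<t\le1/2$, with $g$ as in Section 4.3. By Result 3.1, $S(f_t)\ge(1-\alpha)\log t-C$ for some $\alpha>0$ independent of $t$. Within uniform distance $t$ of $f_t$, we have $v_\Delta\le Ct$. By (8),
$$\liminf_kN^{-1}\log Z_k\ge-\log(Ct)+S(f_t)-S(u_\infty)\ge\alpha\log(1/t)-C .$$
Let $t\to0$. $\square$

McCausland's remedy multiplies the prior by $\prod_i(\Delta u_i/v_\Delta+\delta)^{-p}$. For fixed $\delta>0$, this factor lies between $e^{-C|p|}$ and $e^{C|p|}$. Both parts of Result 5.3 therefore persist whenever $p=o(N)$. This includes the choice $p=k-1$ in his two-good application.

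## 6 Conclusions

Approximation theorems show that a flexible form can come close to any regular function. We have shown that, for polynomial forms on a box, nearly all of the volume at a given range lies close to just one of them. In the choice model of Section 5.2, the resulting prior is overcome only when observations greatly outnumber terms.

For $n\ge2$ we characterize the limit by a variational problem, and we have no closed form for it or for $s$. Our results are asymptotic and do not measure the effect at a particular small $k$. We have not treated the Fourier or Müntz–Szász bases, or the shape of the function away from the origin under the normalization $v_\Delta$.

## A On the Strict Concavity of the Local Entropy

**Result A.1** *The function $s$ is strictly concave on the positive definite matrices.*

We start from the transport proof of the Brunn–Minkowski inequality (McCann, 1997), whose deficit Figalli, Maggi and Pratelli (2009) use to prove stability. If $s$ were affine on a segment, transport would produce two Hessian fields with different means that admit exactly the same perturbations. We show that this is impossible.

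**Proof.** Suppose that $s$ is affine on a segment, and take $A\ne B$ in its relative interior. Let $\eta$ be uniform on $K_\ell(A)$.

There is a unique gradient $\Phi$ of a convex function that carries the law of $\eta$ to the uniform law on $K_\ell(B)$ (Brenier, 1991). Since both sets are convex, $\Phi$ is a smooth diffeomorphism of their interiors (Caffarelli, 1992). Its inverse is the corresponding map in the other direction. By uniqueness, $\Phi$ commutes with translations of the argument $y$.

Define the stationary fields
$$H_\ell=A+D^2\eta,\qquad\tilde H_\ell=B+D^2(\Phi\eta).$$
By (4), Parseval's identity and the Sobolev inequality, each satisfies
$$\mathbb E|H_\ell(0)|^2\le C,\qquad\mathbb E\sup_{|y|\le L}|\partial^\alpha H_\ell(y)|\le C_L\pi^{|\alpha|}\tag{10}$$
for all $L$ and all multi-indices $\alpha$.

Let $\mathcal S$ be the space of real Schwartz functions with spectrum in a fixed closed ball about zero inside $\pi G$. For $b\in\mathcal S$, let $b_\ell\in\mathcal T_\ell$ be its periodization minus its mean. The next two claims also hold with the roles of the two fields exchanged.

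**Claim A.1** *For every $b\in\mathcal S$, $y\in\mathbb R^n$ and $\epsilon>0$,*
$$\Pr\big[H_\ell+D^2b_\ell\succeq0\text{ everywhere, and }\lambda_{\min}(\tilde H_\ell+D^2b_\ell)(y)<-\epsilon\big]\to0 .$$

**Proof.** Let $F(t)=\log\operatorname{vol}K_\ell((1-t)A+tB)$. This function is concave, and $\ell^{-n}F$ converges to an affine function on a neighborhood of $[0,1]$. Hence $F'(0+)-F(1)+F(0)=o(\ell^n)$.

Let $\lambda_j>0$ be the eigenvalues of $D\Phi(\eta)$, so that $\sum_j\log\lambda_j=F(1)-F(0)$. The map $(1-t)\,\mathrm{id}+t\Phi$ is injective, with image in $K_\ell((1-t)A+tB)$. Changing variables and using Jensen's inequality,
$$F(t)-F(0)\ge\mathbb E\sum_j\log(1+t(\lambda_j-1)).$$
Divide by $t$ and let $t\downarrow0$. Monotone convergence gives $\mathbb E\sum_j(\lambda_j-1-\log\lambda_j)=o(\ell^n)$. For each $\delta>0$ we have $|\lambda-1|\le\delta+C_\delta(\lambda-1-\log\lambda)$. So the operator $\mathcal M=\mathbb E|D\Phi-I|$, formed with the matrix absolute value, has trace $o(\ell^n)$.

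Since $\mathcal M$ commutes with translations, it is diagonal in the Fourier basis. Let $q$ represent the functional $\eta\mapsto\partial_i\partial_j\eta(y)$. The orthonormal Fourier coefficients of $q$ and of $b_\ell$ are $O(\ell^{-n/2})$. Therefore
$$2\,\mathbb E|\langle q,(D\Phi-I)b_\ell\rangle|\le\langle q,\mathcal Mq\rangle+\langle b_\ell,\mathcal Mb_\ell\rangle\le C\ell^{-n}\operatorname{tr}\mathcal M\to0 .$$

On the event $\mathcal E=\{\eta+b_\ell\in K_\ell(A)\}$, write
$$\Phi(\eta+b_\ell)=\Phi\eta+b_\ell+\zeta,\qquad\zeta=\int_0^1\big(D\Phi(\eta+tb_\ell)-I\big)b_\ell\,dt .$$
Restricted to $\mathcal E$, the law of $\eta+tb_\ell$ is dominated by that of $\eta$. So $\mathbb E[1_{\mathcal E}|D^2\zeta(y)|]\to0$. Since $\Phi(\eta+b_\ell)\in K_\ell(B)$, we have $\tilde H_\ell+D^2b_\ell\succeq-D^2\zeta$ on $\mathcal E$. $\square$

Perturbations in $\mathcal S$ have unbounded support, so we need room for their tails.

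**Claim A.2** *For every $\tau>0$,*
$$\Pr\big[\lambda_{\min}H_\ell(y)<\tau(1+|y|)^{-n-1}\text{ for some }y\big]\le C\tau .$$

**Proof.** The matrix $H_\ell(0)\succeq0$ has mean $A$ and a log-concave density $p$ on an affine space of dimension $d\le n^2$. By Jensen's inequality, $\log p(A)\ge\mathbb E\log p(H_\ell(0))$. Integrating over the support of $p$,
$$\Pr[H_\ell(0)\succeq A/2]\ge2^{-d}\int p\Big(\frac{A+z}2\Big)dz\ge2^{-d}\,\mathbb E\sqrt{\frac{p(A)}{p(H_\ell(0))}}\ge2^{-d}.$$
By (10), there are $r,c>0$, independent of $\ell$, such that $\gamma=\min_{|y|\le r}\lambda_{\min}H_\ell(y)$ satisfies $\Pr[\gamma\ge c]\ge c$.

The variable $\gamma$ is a non-negative concave function of $\eta$. So $\Pr[\gamma\ge t]$ is log-concave in $t$ and equals one at $t=0$. It follows that $\Pr[\gamma<t]\le Ct$. Cover $\mathbb R^n$ by a lattice of balls of radius $r$ and sum these bounds. $\square$

By (10), a subsequence of $(H_\ell,\tilde H_\ell)$ converges in law, locally uniformly with all derivatives, to a pair $(H,\tilde H)$. Again by (10), both fields are almost surely real analytic, and
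$$\mathbb EH(0)=A,\qquad\mathbb E\tilde H(0)=B.\tag{11}$$
By Claim A.2, each is almost surely bounded below by $\tau(1+|y|)^{-n-1}I$ for some random $\tau>0$.

Fix $b\in\mathcal S$. On $[-\ell/2,\ell/2]^n$ we have $|D^2b_\ell(y)|\le C_b(1+|y|)^{-n-2}$. By Claim A.2, outside an event of probability $O(1/L)$, the inequality $H_\ell+D^2b_\ell\succeq0$ holds everywhere once it holds for $|y|\le L$. Also $D^2b_\ell\to D^2b$ locally uniformly. By Claim A.1, the open event
$$\big\{H+D^2b\succ0\text{ on the closed ball of radius }L,\ \ \lambda_{\min}(\tilde H+D^2b)(y)<-\epsilon\big\}$$
therefore has probability $O(1/L)$. Let $L\to\infty$ and take rational $y$ and $\epsilon$. Almost surely,
$$H+D^2b\succ0\text{ everywhere}\quad\Longrightarrow\quad\tilde H+D^2b\succeq0\text{ everywhere},\tag{12}$$
and likewise with the fields exchanged.

Let $\mathcal B$ be the completion of $\mathcal S$ in the norm $\max_{|\alpha|\le4}\sup_y(1+|y|)^{n+2}|\partial^\alpha b(y)|$. This is a separable Banach space. For $p=(y,\pm e)$ with $|e|=1$, define
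$$R_b(p)=\frac{-\partial_e^2b(y)}{e^\top H(y)e},\qquad M(b)=\sup_pR_b(p),$$
and define $\tilde R_b$ and $\tilde M$ from $\tilde H$ in the same way.

Since $|R_b(p)|\le C\tau^{-1}\|b\|/(1+|y|)$, the functional $M$ is continuous, convex and positively homogeneous. A non-zero $b$ is not convex, so its supremum is positive and attained. The same holds for $\tilde M$. Applying (12) to a countable dense set of functions $b$, and using homogeneity, gives $M=\tilde M$ almost surely.

**Claim A.3** *If $M=\tilde M$, then $H=\tilde H$.*

**Proof.** Elements of $\mathcal S$ can have arbitrary derivatives up to order four at any two points. Otherwise a non-zero combination of derivatives of point masses would have a Fourier transform vanishing on a ball, which is impossible for an entire function. In particular, the functionals $b\mapsto\partial_e^2b(y)$ for distinct $p$ are not proportional.

A continuous convex function on a separable Banach space is Gâteaux differentiable on a dense set (Mazur, 1933). Let $b_0\ne0$ be such a point for $M$. Each maximizer $p$ of $R_{b_0}$ gives a subgradient $b\mapsto R_b(p)$, so the maximizer $p_0$ is unique.

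Choose orthonormal coordinates in which $p_0$ has $y=0$ and $e=(1,0,\dots,0)$. Write $y=(y_1,\bar y)$ and $e=(e_1,\bar e)$, and use $(y,\bar e)$ as coordinates near $p_0$. Take $b_1\in\mathcal S$ with fourth-order Taylor polynomial
$$\tfrac12|\bar y|^2+\tfrac12y_1^2|\bar y|^2+\tfrac1{12}y_1^4 .$$
Then $\partial_e^2b_1(y)=|y|^2+|\bar e|^2$ up to terms of third order. For small $t>0$, put $b_2=b_0+tb_1$. The function $R_{b_2}$ still has its unique maximum at $p_0$, and its Hessian there is negative definite.

Functions with Taylor polynomials $y_1y_j$ for $j\ge2$, and $y_1^2y_j$ for $j\ge1$, give $2n-1$ linearly independent gradients $\nabla R_b(p_0)$. So for each $p$ near $p_0$, there is a linear combination $b_p$ of them with $\nabla R_{b_2+b_p}(p)=0$, and $b_p\to0$ as $p\to p_0$.

For $p$ close enough to $p_0$, the function $R_{b_2+b_p}$ is strictly concave on a fixed coordinate ball about $p_0$, and its maximum lies in that ball. Thus $p$ is its unique maximizer. Consequently $M$ is Gâteaux differentiable at $b_2+b_p$, with derivative $b\mapsto R_b(p)$.

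Let $\tilde p$ maximize $\tilde R_{b_2+b_p}$. Then $b\mapsto\tilde R_b(\tilde p)$ is a subgradient of $\tilde M=M$ at the same point, so it equals $b\mapsto R_b(p)$. This forces $\tilde p=p$ and $e^\top H(y)e=e^\top\tilde H(y)e$. The equality holds for an open set of pairs $(y,e)$, and analyticity gives $H=\tilde H$. $\square$

So $H=\tilde H$ almost surely, and (11) gives $A=B$. This contradiction proves Result A.1. $\square$

## References

Barnett, W. A. and Jonas, A. B. (1983). The Müntz–Szatz demand system. *Economics Letters* 11, 337–342.

Baxendale, P. and Wong, T.-K. L. (2022). Random concave functions. *Annals of Applied Probability* 32. arXiv:1910.13668.

Brenier, Y. (1991). Polar factorization and monotone rearrangement of vector-valued functions. *Communications on Pure and Applied Mathematics* 44, 375–417.

Caffarelli, L. A. (1992). The regularity of mappings with a convex potential. *Journal of the American Mathematical Society* 5, 99–104.

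Chang, F.-C., Kemperman, J. H. B. and Studden, W. J. (1993). A normal limit theorem for moment sequences. *Annals of Probability* 21, 1295–1309.

Evans, L. C. and Gariepy, R. F. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.

Evard, J.-C. and Jafari, F. (1994). Direct computation of the simultaneous Stone–Weierstrass approximation of a function and its partial derivatives in Banach spaces, and combination with Hermite interpolation. *Journal of Approximation Theory* 78, 351–363.

Figalli, A., Maggi, F. and Pratelli, A. (2009). A refined Brunn–Minkowski inequality for convex sets. *Annales de l'Institut Henri Poincaré C* 26, 2511–2519.

Gallant, A. R. (1981). On the bias in flexible functional forms and an essentially unbiased form. *Journal of Econometrics* 15, 211–245.

Karlin, S., Proschan, F. and Barlow, R. E. (1961). Moment inequalities of Pólya frequency functions. *Pacific Journal of Mathematics* 11, 1023–1033.

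Mazur, S. (1933). Über konvexe Mengen in linearen normierten Räumen. *Studia Mathematica* 4, 70–84.

McCann, R. J. (1997). A convexity principle for interacting gases. *Advances in Mathematics* 128, 153–179.

McCausland, W. J. (2006). On Bayesian analysis and computation for functions with monotonicity and curvature restrictions. Manuscript, Université de Montréal.

Narayanan, H. (2020). Random discrete concave functions on an equilateral lattice with periodic Hessians. arXiv:2005.13376.

Narayanan, H. and Sheffield, S. (2024). Large deviations for random hives and the spectrum of the sum of two random matrices. *Annals of Probability* 52. arXiv:2111.00421.

*Strict convexity of hive surface tension* (2026). Preprint, arXiv:2612.25733.

Terrell, D. (1996). Incorporating monotonicity and concavity conditions in flexible functional forms. *Journal of Applied Econometrics* 11, 179–194.

Vaaler, J. D. (1979). A geometric inequality with applications to linear forms. *Pacific Journal of Mathematics* 83, 543–553.

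Zhou, S., Ray, P., Pati, D. and Bhattacharya, A. (2020). Mass-shifting phenomenon of truncated multivariate normal priors. arXiv:2001.09391.
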